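\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{problem}{Open problem}

\begin{document}

\title{\bf\Large On low-gain stabilizers for persistently excited linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(A,B)$ be a controllable pair such that no eigenvalue of $A$ has positive real part, and let $0<\mu\le T$. Chitour and Sigalotti proved, for a single input, that one constant linear feedback exponentially stabilizes $\dot x=Ax+\alpha(t)Bu$, uniformly over all measurable signals $\alpha$ with values in $[0,1]$ whose integral on each interval of length $T$ is at least $\mu$. We give a short, self-contained proof of this theorem, valid for any number of inputs. The feedback is explicit up to the choice of one small parameter. The proof rests on the Cayley--Hamilton theorem and on a single energy estimate over an interval of length $T$.
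\end{abstract}

\section{Introduction}

This paper revisits the stabilization theorem of Chitour and Sigalotti \cite{CS} for the control system
\begin{equation}\label{system}
\dot x=Ax+\alpha(t)Bu,\qquad x\in\R^n,\quad u\in\R^m.
\end{equation}
All that is known about the signal $\alpha$ is that it is measurable, takes values in $[0,1]$, and satisfies the \emph{persistent excitation} (PE) condition
\begin{equation}\label{PE}
\int_t^{t+T}\alpha(s)\,ds\ge\mu\qquad\text{for all }t\ge0,
\end{equation}
with given constants $0<\mu\le T$. One may think of an actuator that weakens or fails at unpredictable times, but delivers a minimal amount of action in each window of length $T$. The aim is to find a \emph{$(T,\mu)$-stabilizer}, that is, a matrix $K$ such that $u=-Kx$ stabilizes \eqref{system} exponentially, with the same constants for all these signals.

Conditions like \eqref{PE} come from adaptive control \cite{ABJ}. For system \eqref{system}, Chaillet, Chitour, Lor\'ia and Sigalotti \cite{CCLS} found stabilizers in the neutrally stable case and for the double integrator. The main theorem of \cite{CS}, Theorem~3.2 there, provides a $(T,\mu)$-stabilizer for every controllable single-input pair such that the eigenvalues of $A$ have non-positive real part. The same paper shows that the spectral assumption cannot simply be dropped. See \cite{CMS} for a survey and \cite{Maz} for delayed feedbacks.

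The proof in \cite{CS} removes the Hurwitz part of $A$, puts the rest in Jordan form, and rescales time and space in rotating coordinates. A weak-$\star$ limit then produces a switched system with matrix-valued coefficients. That system is stabilized by an induction on the size of the Jordan blocks, which extends a lemma from \cite{GK}, and a contradiction argument carries stability back to \eqref{system}.

We prove the theorem directly, by showing that under the same assumptions, with any $m\ge1$, the gain
\begin{equation}\label{gain}
K_\eps=\eps B^\top W_\eps^{-1},\qquad\text{where}\quad
W_\eps=\eps^2\int_0^{1/\eps^2}e^{-tA}e^{-tA^\top}dt,
\end{equation}
is a $(T,\mu)$-stabilizer for every sufficiently small $\eps>0$. Our contribution is this formula and its proof; we claim no novelty for the mere existence of a stabilizer. The separate results of \cite[Section~4]{CS} on maximal rates are not reproved here.

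The idea is to measure the solutions of the \emph{adjoint} closed-loop equation with the quadratic form $z^\top W_\eps z$. Over one window, and for unit initial data, the drift raises this energy by at most $O(\eps^2)$, whatever the Jordan structure of $A$, while the feedback lowers it by an amount of order $\eps$. No normal form, rescaling, limit system or induction on blocks is needed.

Several ingredients have precedents. Gains built from an inverse Gramian go back to Lukes \cite{Luk} and Kleinman \cite{Kle}, who have $BB^\top$ between the two exponentials. Weighted versions are used for consensus over switching networks, under a dwell-time assumption, in \cite{WZF,CLH}. Small gains for spectra in the closed left half-plane are the subject of low-gain design \cite{Lin}. Expansion in a small gain is the basis of averaging \cite{ABJ}, and damped and free motions are compared over one window in \cite{HST}, for dissipative $A$. What makes these ideas work together here is the pair of inequalities in Lemma~\ref{lem:W}.

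Section~\ref{s:def} contains the definitions and the one consequence of the PE condition that we need. The theorem is proved in Section~\ref{s:main}. Section~\ref{s:open} records two questions that the proof leaves unanswered.

\section{Notations and definitions}\label{s:def}

Throughout, $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\Id$ for the identity, and $M^\top$ for the transpose of $M$. Symmetric matrices are ordered as quadratic forms, so that $P\le Q$ implies $MPM^\top\le MQM^\top$.

\begin{deff}[$(T,\mu)$-signal]
For $0<\mu\le T$, the set $\G(T,\mu)$ of \emph{$(T,\mu)$-signals} consists of the measurable functions $\alpha:[0,\infty)\to[0,1]$ that satisfy \eqref{PE}.
\end{deff}

This set is invariant under the shifts $\alpha\mapsto\alpha(t_0+\cdot)$, $t_0\ge0$. Given $\alpha$ and a gain $K\in\R^{m\times n}$, let $\Phi(t,s)$ be the transition matrix of
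\begin{equation}\label{closed}
\dot x=(A-\alpha(t)BK)x,
\end{equation}
so that $x(t)=\Phi(t,s)x(s)$ along every solution.

\begin{deff}[$(T,\mu)$-stabilizer]
We call $K$ a \emph{$(T,\mu)$-stabilizer} for \eqref{system} if there are $C,\gamma>0$ such that
\[
\|\Phi(t,t_0)\|\le Ce^{-\gamma(t-t_0)}\qquad\text{for all }\alpha\in\G(T,\mu)\text{ and }t\ge t_0\ge0.
\]
\end{deff}

The next lemma says that controllability survives multiplication of the input by a $(T,\mu)$-signal. This fact and the use of analyticity to prove it are known; compare \cite{CCLS} and \cite[Lemma~2.5]{CS}.

\begin{lemma}\label{lem:PE}
If $(A,B)$ is controllable and $0<\mu\le T$, there is $\xi>0$ such that, for every $\alpha\in\G(T,\mu)$,
\[
\Gamma_\alpha:=\int_0^T\alpha(s)\,e^{(T-s)A}BB^\top e^{(T-s)A^\top}ds\ \ge\ \xi\,\Id.
\]
\end{lemma}

\begin{proof}
For a unit vector $z$, put
\[
f_z(s)=\|B^\top e^{(T-s)A^\top}z\|^2,\qquad
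g(z)=\inf_{\alpha\in\G(T,\mu)}\int_0^T\alpha(s)f_z(s)\,ds.
\]
If $f_z$ vanished identically, then $z^\top A^jB=0$ for all $j\ge0$, contrary to controllability. Being analytic, $f_z$ therefore has finitely many zeros in $[0,T]$. So there is $\delta>0$ such that $f_z\ge\delta$ on $[0,T]$ outside a set of measure at most $\mu/2$. Since $0\le\alpha\le1$ and $\int_0^T\alpha\ge\mu$, we get $g(z)\ge\delta\mu/2>0$. Moreover $g$ is continuous, because $|g(z)-g(z')|\le\int_0^T|f_z-f_{z'}|$. Take for $\xi$ the minimum of $g$ on the unit sphere.
\end{proof}

\section{Spectra in the closed left half-plane}\label{s:main}

The spectral assumption is used only in the following lemma. The lower bound comes from a linear recurrence with bounded coefficients, a device familiar from Tur\'an's power sum method \cite{Tur}.

\begin{lemma}\label{lem:W}
If the eigenvalues of $A$ have non-positive real part, then for every $\eps>0$ the matrix $W_\eps$ in \eqref{gain} satisfies
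\[
AW_\eps+W_\eps A^\top\le\eps^2\,\Id
\qquad\text{and}\qquad
W_\eps\ge\frac{1}{n^24^n}\,\Id.
\]
\end{lemma}

\begin{proof}
Set $\tau=1/\eps^2$. Integrating the derivative of $e^{-tA}e^{-tA^\top}$ over $[0,\tau]$ gives
\[
AW_\eps+W_\eps A^\top=\eps^2\bigl(\Id-e^{-\tau A}e^{-\tau A^\top}\bigr)\le\eps^2\,\Id.
\]

For $s\ge0$, the eigenvalues of $e^{sA^\top}$ lie in the closed unit disc. Hence its characteristic polynomial $\lambda^n+c_1\lambda^{n-1}+\dots+c_n$ has $|c_j|\le\binom nj$, and so $\sum_jc_j^2\le4^n$. Multiply the Cayley--Hamilton identity by $e^{-nsA^\top}$ and apply the Cauchy--Schwarz inequality. For every $z\in\R^n$ this gives
\[
z=-\sum_{j=1}^nc_j\,e^{-jsA^\top}z,
\qquad
\|z\|^2\le4^n\sum_{j=1}^n\|e^{-jsA^\top}z\|^2.
\]
Integrate the inequality over $s\in[0,\tau/n]$. By the substitution $t=js$, each of the $n$ summands has integral at most $\int_0^\tau\|e^{-tA^\top}z\|^2dt=\tau\,z^\top W_\eps z$. Thus $(\tau/n)\|z\|^2\le n4^n\tau\,z^\top W_\eps z$.
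\end{proof}

The existence statement in the next theorem, for $m=1$, is \cite[Theorem~3.2]{CS}.

\begin{thm}\label{main}
Let $(A,B)$ be controllable, let the eigenvalues of $A$ have non-positive real part, and let $0<\mu\le T$. Then \eqref{system} has a $(T,\mu)$-stabilizer. More precisely, there is $\eps_0>0$, depending only on $A,B,T,\mu$, such that $K_\eps=\eps B^\top W_\eps^{-1}$ is a $(T,\mu)$-stabilizer for every $\eps\in(0,\eps_0]$.
\end{thm}

\begin{proof}
Let $0<\eps\le1$ and $\alpha\in\G(T,\mu)$. Write $W=W_\eps$, $K=K_\eps$ and $F(s)=A-\alpha(s)BK$. The constants implicit in $O(\cdot)$ depend only on $A$, $B$ and $T$. Since $BKW=\eps BB^\top$, Lemma~\ref{lem:W} gives
\begin{equation}\label{key}
K=O(\eps),\qquad F(s)W+WF(s)^\top\le\eps^2\,\Id-2\eps\,\alpha(s)BB^\top.
\end{equation}
In particular $F=O(1)$, so $\Phi(t,s)=O(1)$ for $0\le t-s\le T$, by Gronwall's lemma.

The matrix $R(s)=\Phi(T,s)$, $0\le s\le T$, is absolutely continuous, with $R(T)=\Id$ and $\dot R=-RF$ almost everywhere. By variation of constants,
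\begin{equation}\label{free}
R(s)=e^{(T-s)A}-\int_s^T\alpha(r)R(r)BKe^{(r-s)A}dr=e^{(T-s)A}+O(\eps).
\end{equation}
Integrate the derivative of $RWR^\top$ over $[0,T]$, then use \eqref{key} and \eqref{free}:
\begin{align*}
\Phi(T,0)W\Phi(T,0)^\top-W
&=\int_0^TR\,(FW+WF^\top)\,R^\top ds\\
&\le\int_0^TR\,(\eps^2\,\Id-2\eps\,\alpha BB^\top)\,R^\top ds
\ =\ -2\eps\,\Gamma_\alpha+O(\eps^2).
\end{align*}
By Lemma~\ref{lem:PE}, there is $\eps_0\in(0,1]$, independent of $\alpha$, such that the last expression is at most $-\eps\xi\,\Id$ whenever $\eps\le\eps_0$.

Fix such an $\eps$ and set $\gamma=\eps\xi/(2T\|W\|)$. Then
\[
\Phi(T,0)W\Phi(T,0)^\top\le W-\eps\xi\,\Id\le(1-2\gamma T)W\le e^{-2\gamma T}W.
\]
By shift invariance of $\G(T,\mu)$, the same bound holds for $\Phi(t_0+T,t_0)$, for every $t_0\ge0$. Applying it on $k$ consecutive windows gives
\[
\Phi(t_0+kT,t_0)\,W\,\Phi(t_0+kT,t_0)^\top\le e^{-2\gamma kT}W,
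\]
whence $\|\Phi(t_0+kT,t_0)\|^2\le\|W\|\,\|W^{-1}\|\,e^{-2\gamma kT}$. Since $\Phi$ is uniformly bounded over intervals of length at most $T$, we conclude that $\|\Phi(t,t_0)\|\le Ce^{-\gamma(t-t_0)}$ for all $t\ge t_0\ge0$, with $C$ and $\gamma$ independent of $\alpha$.
\end{proof}

\begin{rmk}
If $A$ is skew-symmetric, then $W_\eps=\Id$ and $K_\eps=\eps B^\top$, a multiple of the gain used in \cite{CCLS}. For the double integrator $\dot x_1=x_2$, $\dot x_2=\alpha u$, one finds, with $\tau=1/\eps^2$,
\[
W_\eps=\begin{pmatrix}1+\tau^2/3&-\tau/2\\-\tau/2&1\end{pmatrix},
\qquad
K_\eps=\frac{(6\eps^3,\ 4\eps+12\eps^5)}{1+12\eps^4}.
\]
Thus $W_\eps$ may be unbounded as $\eps\to0$. This is why it matters that Lemma~\ref{lem:W} bounds $AW_\eps+W_\eps A^\top$ by a small multiple of $\Id$, rather than of $W_\eps$. The size of $W_\eps$ then affects $C$ and $\gamma$, but not the choice of $\eps_0$.
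\end{rmk}

\begin{rmk}
The theorem also holds, with the same formula for the gain, if each column $b_i$ of $B$ has its own signal:
\[
\dot x=Ax+\sum_{i=1}^m\alpha_i(t)u_ib_i,\qquad\alpha_1,\dots,\alpha_m\in\G(T,\mu).
\]
Indeed, replace $\alpha B$ by $B\,\mathrm{diag}(\alpha_1,\dots,\alpha_m)$ throughout. In Lemma~\ref{lem:PE}, for each unit vector $z$ at least one of the functions $s\mapsto b_i^\top e^{(T-s)A^\top}z$ is not identically zero, and this suffices for $g(z)>0$. The rest is unchanged.
\end{rmk}

\section{Open problems}\label{s:open}

The argument uses only small gains, and so it does not settle the following questions.

\begin{problem}
No attempt was made to optimize the rate $\gamma$. For the chain of $n\ge2$ integrators with $T=1$, what is the order of magnitude, as $\mu\to0$, of the supremum of the rates achieved by $(1,\mu)$-stabilizers? For $n=2$ and small $\mu$, this supremum is finite by \cite[Proposition~4.5]{CS}.
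\end{problem}

\begin{problem}
Which controllable pairs have a $(T,\mu)$-stabilizer for all $0<\mu\le T$? By \cite[Section~4]{CS}, some do not. On the other hand, the spectral assumption of Theorem~\ref{main} is not necessary: if $n=m=1$, any $K$ with $\mu BK>T|A|$ is a $(T,\mu)$-stabilizer.
\end{problem}

\end{document}
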